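# When Can Safe Exploration Leap over an Unsafe Region? A Classification for Hölder Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Safe optimization algorithms such as S-DOGS evaluate a parameter only after the data and a regularity bound prove it safe. They are often thought unable to reach a safe region that is cut off from the initial one. We determine exactly when this is so for $m$ constraints on $\mathbb R^n$, given exact evaluations, an initial safe ball, and a bound on the Euclidean Hölder seminorm of order $s$. For one constraint and $n\ge2$, leaps are impossible precisely when $s\le1$ or $s=2$. Thus a Lipschitz bound on the constraint or on its gradient confines every safe algorithm, while no order strictly between the two does. For $m,n\ge2$, leaps occur at every order, including the Lipschitz setting of S-DOGS. For $n=1$ they occur precisely when $s>2$. We also show that overestimating the bound by a fixed factor rules out all leaps if and only if $s\le2$.**

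## I. Introduction

When a controller is tuned on hardware, each experiment must be known to be safe before it is run. The safe parameters may form several separate regions, and the best controller need not lie in the region where tuning starts. One would like to know whether a guarantee of safety forbids leaving that region.

Safe exploration with Lipschitz constraints was studied in [10], [2] and [4], and with Lipschitz gradients in [11]. The S-DOGS algorithm [13] combines a Lipschitz safety test with a Delaunay-based surrogate. After defining the maximum reachable safe set, its authors appeal to intuition to exclude a leap between separated safe regions. GoSafeOpt [9] is motivated by the same limitation, and overcomes it by interrupting experiments with backup policies. On the other hand, [5, App. K.3] shows experimentally that a Gaussian process model can extrapolate past an unsafe barrier which stops a Lipschitz method. We know of no earlier characterization of the Hölder bounds that permit a leap.

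In this paper we give one. It is natural to expect a single threshold of smoothness, but in two or more dimensions there is none. For one constraint, leaps appear as soon as the order exceeds one, disappear at order two, and reappear above it. The main work is the construction of a leap for every order strictly between one and two. The confinement proofs use the extremal extensions of McShane [7] and Wells [12], [6], [1].

Section II reviews the safety test of S-DOGS. Section III states the problem and the results. Section IV proves confinement, Section V constructs the leaps, and Section VI concludes.

## II. Review of safe exploration in S-DOGS

In [13] the unknown constraints $\psi_1,\dots,\psi_m$ have a known Lipschitz bound $\bar L$, and $x$ is safe when all $\psi_i(x)\ge0$. Given the evaluated set $S$, the known safe region consists of the mesh points in

$$\bigcup_{a\in S}\ \bigcap_{i=1}^m\ \{x:\ \psi_i(a)\ge\bar L|x-a|\}.\tag{1}$$

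This is a union of safe balls centered at evaluated points, so S-DOGS itself never leaps. SafeOpt-MC [2] allows a different evaluated point for each constraint. With exact data, its test becomes

$$\bigcap_{i=1}^m\ \bigcup_{a\in S}\ \{x:\ \psi_i(a)\ge\bar L|x-a|\}.\tag{2}$$

We will see that (2) can leap. To avoid dependence on a particular test, we allow every inference that the regularity bound justifies.

## III. Leaps between safe regions

### A. Problem Statement

Write $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. For $\phi\in C^k(\mathbb R^n)$ let

$$[\phi]_s=\sup_{x\ne x'}\frac{\|D^k\phi(x)-D^k\phi(x')\|}{|x-x'|^\alpha},$$

with the Euclidean norm and its induced operator norms. Thus $[\phi]_1$ is the Lipschitz constant of $\phi$, and $[\phi]_2$ is that of $\nabla\phi$.

*Definition 1:* A **problem** consists of a known bound $\bar L>0$, unknown functions $\psi_1,\dots,\psi_m$ with $L:=\max_i[\psi_i]_s\le\bar L$, and a closed ball $X_0$ of positive radius known to lie in the safe set $\Sigma=\{x:\psi_i(x)\ge0\ \forall i\}$. We call $X_0$ the **seed**, and write $\Omega$ for the connected component of $\Sigma$ containing it.

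We omit the box constraint of [13], so components are taken in $\mathbb R^n$. Each leap below uses finitely many points, and hence also occurs in any sufficiently large box.

*Definition 2:* A finite set $S$ **certifies** $y$ if, for each $i$, we have $\phi(y)\ge0$ whenever

$$[\phi]_s\le\bar L,\qquad \phi\ge0\text{ on }X_0,\qquad \phi=\psi_i\text{ on }S.$$

It certifies $y$ **robustly** if, for some $\eta>0$, this remains true when the first and last conditions are weakened to $[\phi]_s\le\bar L+\eta$ and $|\phi-\psi_i|\le\eta$ on $S$.

A deterministic algorithm that is safe on all problems can evaluate only certified points. Otherwise, replacing $\psi_i$ by an offending $\phi$ gives the same history followed by an unsafe evaluation.

*Definition 3:* A **safe sequence** is a finite sequence in which each point is certified by the set of its predecessors. The maximum reachable safe set $\bar\Psi$ is the union of all safe sequences, and $\bar\Psi^r\subseteq\bar\Psi$ is defined likewise with robust certification. The problem has a **leap** if $\bar\Psi\not\subseteq\Omega$, and a **robust leap** if $\bar\Psi^r\not\subseteq\Omega$.

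A robust leap survives a small increase of $\bar L$ and small bounded measurement errors.

### B. Overview

*Theorem 1:* Fix $s>0$ and $n,m\ge1$. In the cases marked "never" below, no problem has a leap. In all other cases, some problem has a robust leap.

| | $0<s\le1$ | $1<s<2$ | $s=2$ | $s>2$ |
|---|---|---|---|---|
| $n=1$, any $m$ | never | never | never | possible |
| $n\ge2$, $m=1$ | never | possible | never | possible |
| $n\ge2$, $m\ge2$ | possible | possible | possible | possible |

In practice $\bar L$ overestimates $L$, and the next result describes the effect.

*Theorem 2:* The following hold for all $n$ and $m$.

(a) If $s\le1$ and $\bar L\ge2^sL$, there is no leap. For $n,m\ge2$, the factor $2^s$ cannot be lowered.

(b) If $1<s\le2$ and $\bar L\ge(1+4/s)L$, there is no leap.

(c) If $s>2$, then for every $\bar L$ there is a problem with $L=0$ and a robust leap.

For Lipschitz constraints, convexity is the exact geometric obstruction.

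*Theorem 3:* Let $s=1$. If $\Omega$ is convex, there is no leap for any $m$. Conversely, suppose the closure of a bounded connected open set is not convex. Then this closure is the component $\Omega$ of a two-constraint problem with a robust leap.

### C. Safe Region Exploration

The first lemma lets us reason as if the constraints were known on whole regions.

*Lemma 1:* (a) Suppose that, for each $i$, every $\phi$ with $[\phi]_s\le\bar L$ and $\phi=\psi_i$ on $\bar\Psi^r$ satisfies $\phi(y)>0$. Then $y$ is an interior point of $\bar\Psi^r$.

(b) A path that starts in the interior of $X_0$, and along which all $\psi_i$ are positive, lies in the interior of $\bar\Psi^r$.

*Proof:* (a) Otherwise there are points $y_j\to y$ outside $\bar\Psi^r$. Choose finite sets $S_1\subseteq S_2\subseteq\cdots$ in $\bar\Psi^r$ with dense union. Since $X_0\subseteq\bar\Psi^r$, we may assume that the values on $S_1$ determine any polynomial of degree at most $k$.

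Robust safe sequences can be concatenated, so $S_j$ does not robustly certify $y_j$. Along a subsequence, there are therefore a fixed $i$ and functions $\phi_j$ with

$$[\phi_j]_s\le\bar L+1/j,\qquad |\phi_j-\psi_i|\le1/j\text{ on }S_j,\qquad\phi_j(y_j)<0.$$

The degree-$k$ Taylor polynomials of the $\phi_j$ at the origin are bounded on $S_1$, so their coefficients are bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$. Its limit has $[\phi]_s\le\bar L$, equals $\psi_i$ on $\bar\Psi^r$, and has $\phi(y)\le0$. This is a contradiction.

(b) A continuous function equal to $\psi_i$ on $\bar\Psi^r$ equals $\psi_i$ on its closure. By (a), the interior of $\bar\Psi^r$ is therefore both open and closed along the path. ■

## IV. Confinement Analysis

By induction along a safe sequence, leaps are excluded once we show that every point certified by a finite $S\subset\Omega$ lies in $\Omega$. Throughout this section, such an $S$ certifies $y$, and $K=X_0\cup S$. The set $K$ is compact and lies in $\Omega$.

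*Lemma 2:* Let $s\le1$. Then $y\in\Omega$ if $m=1$, or if $\bar L\ge2^sL$, or if $\Omega$ is convex.

*Proof:* The McShane function $x\mapsto\max_{a\in K}\{\psi_i(a)-\bar L|x-a|^s\}$ has seminorm at most $\bar L$ and equals $\psi_i$ on $K$. It is thus nonnegative at $y$, so there is $a_i\in K$ with

$$\psi_i(a_i)\ge\bar L|y-a_i|^s.\tag{3}$$

If $m=1$, the segment $[y,a_1]$ is safe by (3).

If $\bar L\ge2^sL$, let $a$ be a point of $K$ nearest to $y$. Every $x\in[y,a]$ has $|x-a_i|\le2|y-a_i|$. Hence $\psi_i(x)\ge(\bar L-2^sL)|y-a_i|^s\ge0$, and $[y,a]$ is safe.

Finally, let $y'$ be the projection of $y$ onto the convex hull of $K$. Every $x\in[y,y']$ has $|x-a_i|\le|y-a_i|$, so $[y,y']$ is safe by (3). If $\Omega$ is convex, then $y'\in\Omega$. ■

The next proof uses Wells's least extension [12], in a form equivalent to the convex-envelope formula of [1]. For finite data, its nonnegativity set is a skin body in the sense of Edelsbrunner [3], who determined the topology of such bodies. We give a direct argument for what is needed.

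*Lemma 3:* If $s=2$ and $m=1$, then $y\in\Omega$.

*Proof:* Normalize $\bar L=1$ and write $\psi=\psi_1$. For $a\in K$ put

$$c_a=a+\nabla\psi(a),\qquad b_a=\psi(a)+\tfrac12|\nabla\psi(a)|^2-\tfrac14|c_a|^2.$$

Let $C\subset\mathbb R^{n+1}$ be the convex hull of the points $(c_a,b_a)$, which is compact. Define

$$\Phi(x;c,b)=b+\tfrac14|c|^2-\tfrac12|x-c|^2,\qquad F(x)=\max_{(c,b)\in C}\Phi(x;c,b).$$

Expanding and using Taylor's inequality gives

$$\Phi(x;c_a,b_a)=\psi(a)+\nabla\psi(a)\cdot(x-a)-\tfrac12|x-a|^2\le\psi(x).\tag{4}$$

The function $F+\frac12|x|^2$ is a maximum of affine functions, so it is convex. Also $\Phi-\frac12|x|^2=b-|x-c/2|^2$ is jointly concave in $(x,c,b)$, so $F-\frac12|x|^2$ is concave. These two properties are equivalent to $[F]_2\le1$ (see [1, §1]).

Next we show $F\le\psi$. Write $(c,b)\in C$ as a convex combination $\sum_j\lambda_j(c_{a_j},b_{a_j})$, and put $x_j=x+(c_{a_j}-c)/2$. These points have weighted mean $x$. Concavity of $\psi-\frac12|x|^2$ and (4) give

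$$\psi(x)-\tfrac12|x|^2\ge\sum_j\lambda_j\big(b_{a_j}-|x_j-c_{a_j}/2|^2\big)=b-|x-c/2|^2.$$

Thus $F\le\psi$, and (4) shows that $F=\psi$ on $K$. Since $y$ is certified, $F(y)\ge0$.

Choose $(c,b)\in C$ with $\Phi(y;c,b)\ge0$, written as a convex combination as above. We join $y$ to $K$ by three segments on which $F\ge0$.

- On the segment from $y$ to $c$, the function $\Phi(\cdot\,;c,b)$ is nondecreasing.
- The function $G(c,b)=\Phi(c;c,b)=b+\frac14|c|^2$ is convex. Its directional derivatives at $(c,b)$ toward the points $(c_{a_j},b_{a_j})$ have weighted mean zero, so one of them is nonnegative. For this $j$, convexity gives $G\ge G(c,b)\ge0$ on the corresponding segment of $C$. Hence $F\ge0$ on $[c,c_{a_j}]$.
- On $[c_{a_j},a_j]$ we have $F\ge\Phi(\cdot\,;c_{a_j},b_{a_j})\ge\psi(a_j)\ge0$.

Since $F\le\psi$, this path is safe. ■

*Lemma 4:* If $n=1$ and $s\le2$, then $y\in\Omega$.

*Proof:* Let $I_i$ be the component of $\{\psi_i\ge0\}$ containing $\Omega$. The intersection of the intervals $I_i$ is $\Omega$, so it suffices to show $y\in I_i$. For $s\le1$ this follows from (3).

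Let $s>1$, and suppose by symmetry that $y$ exceeds the right endpoint $b$ of $I_i$. Then $\psi_i(b)=0$ and $\psi_i'(b)\le0$. Define $\phi=\psi_i$ on $(-\infty,b]$, and $\phi'=\min(\psi_i',0)$ on $[b,\infty)$.

On $[b,\infty)$ this truncation does not increase differences of the derivative. For $x>b$, the intermediate value theorem shows that $\phi'(x)$ is a value of $\psi_i'$ on $[b,x]$. This handles pairs on opposite sides of $b$, so $[\phi]_s\le\bar L$.

On $[b,\infty)$, the function $\phi$ is nonincreasing and at most $\psi_i$. Moreover, $\psi_i$ takes negative values arbitrarily close to $b$ on the right. Hence $\phi(y)<0$, which contradicts certification. ■

We will use the radial bump

$$\beta_r(x)=\int_{|x|}^\infty\max\{0,\min(t,r-t)\}\,dt.\tag{5}$$

It vanishes for $|x|\ge r$, and satisfies $\beta_r(0)=r^2/4$, $[\beta_r]_2\le1$ and $|\nabla\beta_r|\le r/2$. Consequently $[\beta_r]_s\le r^{2-s}$ for $1<s\le2$.

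*Lemma 5:* If $1<s\le2$ and $\bar L\ge(1+4/s)L$, then $y\in\Omega$.

*Proof:* Let $a\in K$ be nearest to $y$, and assume $r=|y-a|>0$. The function $\psi_i-(\bar L-L)r^{s-2}\beta_r(\cdot-y)$ has seminorm at most $\bar L$ and equals $\psi_i$ on $K$. Therefore

$$\psi_i(y)\ge(\bar L-L)r^s/4\ge Lr^s/s.$$

Put $g(t)=\psi_i(a+t(y-a))$. For $0\le t\le1$,

$$g'(t)\ge g(1)-g(0)-Lr^s\int_0^1|t-u|^\alpha du\ge g(1)-g(0)-Lr^s/s\ge-g(0).$$

Thus $g(t)\ge(1-t)g(0)\ge0$, and $[a,y]$ is safe. ■

Lemmas 2–5 prove all the confinement statements in Theorems 1–3.

## V. Test problems with leaps

Adding positive constant constraints preserves a leap, so each example is given with the smallest $m$.

### A. One constraint with $s>2$

Let $\psi(x)=x_1^2-\eta^2$, so that $L=0$, and place the seed in the half-space $x_1<-\eta$. By Lemma 1(b), this half-space lies in $\bar\Psi^r$. Suppose $\phi$ agrees with $\psi$ there and $[\phi]_s\le\bar L$. Taylor's theorem at $-\eta e_1$ gives

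$$\phi(2\eta e_1)\ge3\eta^2-\bar L(3\eta)^s,$$

which is positive for small $\eta$. Lemma 1(a) gives a robust leap to $2\eta e_1$. This proves the last column of Theorem 1, and Theorem 2(c).

### B. Two constraints with $s\le1$ or $s=2$

Let $n\ge2$. Choose $\rho$, $\beta$ and $\bar L$ as follows.

- For $s\le1$, take $1<\rho<2$, $\beta(x)=(\rho^s-|x|^s)_+$ and $1<\bar L<\rho^s$.
- For $s=2$, take $\sqrt2<\rho<2$, $\beta=\beta_\rho$ from (5) and $1<\bar L<\rho^2/2$.

Let $V$ be the lens in which the closed balls of radius $\rho$ about $\pm e_1$ intersect. Its points satisfy $|x_1|<1$ and $|x|<2$. Hence $V$ misses the polygonal path $\Gamma$ through $-e_1$, $-e_1+2e_2$, $e_1+2e_2$, $e_1$. Choose a smooth $\theta$ equal to $1$ on $\Gamma$, with compact support disjoint from $V$. Put

$$\psi_\pm(x)=\beta(x\mp e_1)+\eta\,(2\theta(x)-1).$$

Then $L\le1+O(\eta)<\bar L$ for small $\eta>0$. The safe set lies in the union of the disjoint compact sets $V$ and $\operatorname{supp}\theta$.

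Take a small seed centered on $\Gamma$. By Lemma 1(b), neighborhoods of $\pm e_1$ lie in $\bar\Psi^r$. Any $\phi$ with $[\phi]_s\le\bar L$ that agrees with $\psi_\pm$ near $\pm e_1$ satisfies

$$\phi(0)\ge\rho^s-\bar L\quad(s\le1),\qquad\qquad\phi(0)\ge\rho^2/4-\bar L/2-O(\eta)\quad(s=2).$$

Both bounds are positive for small $\eta$, so Lemma 1(a) gives a robust leap to $0\in V$. For $s=1$, this leap is detected by (2) and missed by (1). For $s\le1$ we can make $\bar L/L$ arbitrarily close to $2^s$, which completes Theorem 2.

*Proof of the converse in Theorem 3:* Let $U$ be the open set and $\Omega$ its closure. Since $\Omega$ is not convex, there are $a_\pm\in U$ whose segment contains a point $y\notin\Omega$. Let $\operatorname{sd}$ be the signed distance to $\partial\Omega$, positive inside. Take $\bar L=1$, a seed in $U$, and

$$\psi_\pm(x)=\max\{\operatorname{sd}(x),\ |y-a_\pm|+\eta-|x-a_\pm|\}.$$

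The safe set is the union of $\Omega$ and a lens that shrinks to $\{y\}$ as $\eta\to0$. For small $\eta>0$ these two sets are disjoint. Lemma 1(b) gives $a_\pm\in\bar\Psi^r$. Every 1-Lipschitz function agreeing with $\psi_\pm$ at $a_\pm$ is at least $\eta$ at $y$, so Lemma 1(a) applies. ■

### C. One constraint with $1<s<2$

Here $\alpha=s-1\in(0,1)$ and $\bar L=1$. It suffices to treat $n=2$. In higher dimensions we let $\psi$ ignore the other coordinates, and apply the final estimate (15) in the plane of the first two. We identify $x=(x_1,x_2)$ with $z=x_1+ix_2$.

The idea is as follows. Knowing $\nabla\psi(0)$ restricts the gradient at $z$ to a disc of radius $|z|^\alpha$. We make this restriction tight along a short arc from a point $a$ to a point $y$. The value at $a$ then certifies $y$, although $\psi$ becomes negative on a circle around $y$.

**Step 1: A function that can be perturbed without raising its seminorm.** Let $\operatorname{cl}(t)=\min\{\max\{t,0\},1\}$ and $\xi_\pm=x_1\pm x_2$. Define

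$$v_0(x)=\tfrac12\int_{\xi_-}^{\xi_+}\operatorname{cl}(t)\,dt.$$

Let $\Pi$ be the projection onto the square $\{0\le\xi_\pm\le1\}$. This square has diameter $1$ and corners $0$, $1$, $(1\pm i)/2$. Differentiation gives $\nabla v_0=((\Pi x)_2,(\Pi x)_1)$. Hence

$$|\nabla v_0(x)-\nabla v_0(x')|=|\Pi x-\Pi x'|\le\min\{1,|x-x'|\}\le|x-x'|^\alpha.\tag{6}$$

For $x\ne x'$, equality throughout forces $|x-x'|=|\Pi x-\Pi x'|=1$. This happens only when $x$ and $x'$ are opposite corners.

For $|x|\le1/2$ we have

$$(\Pi x)_1-\alpha x_1=\tfrac12\sum_\pm\big(\max\{\xi_\pm,0\}-\alpha\xi_\pm\big)\ge c|x|,\tag{7}$$

where $c=\min\{\alpha,1-\alpha\}/\sqrt2>0$. Since $\Pi(1+x)=1-\Pi(-x)$, applying (7) to $-x$ gives, for small $x$,

$$|\nabla v_0(1+x)|\le|1+x|^\alpha-c|x|+O(|x|^2).\tag{8}$$

*Lemma 6:* There are $\rho\in(0,1/8)$ and $\eta_0>0$ with the following property. Let $[w]_s\le\eta_0$, and let $\nabla w$ vanish outside

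$$E=\{|z-1|\le\rho\}\cup\{1/8\le|z|\le1/4\}.$$

If $|\nabla(v_0+w)(z)|\le|z|^\alpha$ for $|z-1|\le\rho$, then $[v_0+w]_s\le1$.

*Proof:* By (6), we need only check pairs $(x,x')$ with $x\in E$.

First let $|x-1|\le\rho$ and $|x'|<\rho$, and take $\eta_0\le\rho$. The vector $g=\nabla(v_0+w)(x)$ is within $2\rho$ of $e_2$. Also $\nabla w(x')=0$ and $|\nabla v_0(x')|\le|x'|$. Expanding in $x'$,

$$|g-\nabla v_0(x')|=|g|-(\Pi x')_1+O(\rho|x'|),$$
$$|x-x'|^\alpha=|x|^\alpha-\alpha x_1'+O(\rho|x'|).$$

Since $|g|\le|x|^\alpha$, inequality (7) shows that the first quantity is at most the second when $\rho$ is small. Fix such a $\rho$.

The remaining pairs with $x\in E$ form a closed set containing no pair of opposite corners. By (6), the ratio $|\Pi x-\Pi x'|/|x-x'|^\alpha$ tends to zero uniformly as $|x-x'|$ tends to zero or infinity. By compactness, its supremum over these pairs is less than $1$. Reduce $\eta_0$ so that it is at most the gap. ■

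Fix a smooth $\vartheta\ge0$ that is a positive constant on $|z|\le1/8$, vanishes for $|z|\ge1/4$, and has $[\vartheta]_s\le\eta_0/3$. Our other perturbations will be estimated by

$$[w]_s\le[w]_2^{\alpha}\,\big(2\sup|\nabla w|\big)^{1-\alpha}.\tag{9}$$

**Step 2: Coordinates and parameters.** Near $z=1$, use the conformal coordinate

$$\zeta=u+it=(z^s-1)/s,\qquad r=|\zeta|.$$

Write $\tilde\nabla$ for the gradient in $(u,t)$, and $e_t$ for the unit vector in the $t$ direction. Since $|d\zeta/dz|=|z|^\alpha$, the condition $|\nabla v|\le|z|^\alpha$ becomes $|\tilde\nabla v|\le1$. The function $v_0$ has a Lipschitz gradient in these coordinates. By (8), for small $r$ and some $c_1>0$,

$$v_0=t+O(r^2),\qquad\tilde\nabla v_0=e_t+O(r),\qquad|\tilde\nabla v_0|\le1-c_1r.$$

**Because $s<2$**, we can choose constants with

$$2<\frac{3s}{2s-1}<\kappa_1<\kappa_2<\kappa_3<\frac{s}{s-1}.\tag{10}$$

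For a small $d>0$, put $\ell=(\kappa_2-1)d$ and $b=(\kappa_3-1)d$. Let $y$ and $a$ be the points with coordinates

$$\zeta_y=id,\qquad\zeta_a=-i(\kappa_1-1)d.$$

Both lie in the open disc $r<\ell$, and $\ell<b$. In Steps 3 and 4, implied constants do not depend on $d$.

**Step 3: Making the gradient bound tight on a disc.** Put

$$\mu(r)=(r-\ell)_+^2/r,\qquad v_1=t\,(1-\mu(r)),$$

with $\mu(0)=0$. We have $0\le\mu\le r$ and $0\le\mu'\le1$, and $|\mu''|\le2/r$ almost everywhere. So $\tilde\nabla v_1$ has Lipschitz constant $O(1)$. Moreover,

$$\tilde\nabla v_1=(1-\mu)e_t-\mu'\,t\,\zeta/r,$$

where $\zeta$ is read as the vector $(u,t)$. For $r\le1/2$ it follows that

$$|\tilde\nabla v_1|^2=(1-\mu)^2-2(1-\mu)\mu't^2/r+\mu'^2t^2\le(1-\mu)^2.$$

In particular, $|\tilde\nabla v_1|\le1-r/4$ for $2\ell\le r\le1/2$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $\lambda>0$, set

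$$\chi=\chi_0\big(\lambda\log(r/2\ell)\big),\qquad v_2=v_0+\chi\,(v_1-v_0).$$

Since $v_1-v_0=O(r^2)$, in the transition annulus we have

$$|\tilde\nabla v_2|\le1-\min\{c_1,1/4\}\,r+O(\lambda r).$$

Fix $\lambda$, independently of $d$, so that this is at most $1$. Then $|\tilde\nabla v_2|\le1$ throughout $|z-1|\le\rho$ for small $d$.

The difference $v_2-v_0$ is supported in $r\le2e^{1/\lambda}\ell$. Its gradient has size $O(d)$ and Lipschitz constant $O(1)$. For small $d$, it is therefore supported in $|z-1|<\rho$, and (9) gives $[v_2-v_0]_s\le\eta_0/3$. Note that $v_2=t$ for $r\le\ell$, and that $v_2=0$ on the real axis.

**Step 4: A positive path from $a$ to the origin.** Define

$$\Lambda(z)=\operatorname{Im}(y^\alpha z)-\alpha d,\qquad\psi_*=\Lambda-v_2+\vartheta.$$

The function $\Lambda$ is affine. On the disc $r\le\ell$ we have $\psi_*=h$, where $h=\Lambda-t$. Since $y^s=1+isd$, we have $h(y)=0$.

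Put $\sigma=t-d$ and $\delta=\zeta-\zeta_y=u+i\sigma$. Up to a constant, $h$ is the imaginary part of $y^\alpha z-\zeta$, whose derivative in $\zeta$ is $(1+s\delta/y^s)^{-\alpha/s}-1$. Expanding and integrating gives the convergent series

$$h=\operatorname{Im}\Big[-\frac{\alpha}{2y^s}\,\delta^2+\frac{\alpha(2s-1)}{6y^{2s}}\,\delta^3+O(\delta^4)\Big].\tag{11}$$

At $a$ we have $\delta=-i\kappa_1d$. By (10), for small $d$,

$$h(a)=\frac{\alpha\kappa_1^2d^3}{6}\big[(2s-1)\kappa_1-3s\big]+O(d^4)>0.$$

Differentiating (11) on the disc $r\le\ell$ gives $\partial_uh=-\alpha\sigma+O(d^2)$ and $\partial_th=-\alpha u+O(d^2)$. We now build a path $\Gamma$ in three pieces.

1. Write $\zeta_a=it_a$, and follow the segment $u=t-t_a$ from $a$ to $t=0$. It stays in the disc and has $\sigma\le-d$. Comparing $(u,t)$ with $(0,t)$, and then $(0,t)$ with $a$, gives $h(u,t)-h(a)\ge u(\alpha d-O(d^2))\ge0$.

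2. Continue along the real axis to $z=2$. Here $\psi_*=\Lambda$, which is increasing because $\operatorname{Im}y^\alpha>0$.

3. Follow the polygon through $2$, $2+2i$, $2i$, $0$. Since $y^\alpha=1+i\alpha d+O(d^2)$, on this polygon
$$\psi_*=\tfrac12\int_{\xi_-}^{\xi_+}(1-\operatorname{cl}(t'))\,dt'+\vartheta+\alpha d(x_1-1)+O(d^2).$$
On the first side the integral is nonnegative, so $\psi_*\ge\alpha d-O(d^2)$. On the other two sides the integral is positive except at the origin, where $\vartheta>0$. The first two terms thus have a positive minimum there, independent of $d$.

Fix $d$ small enough for all the preceding steps. Then $\psi_*>0$ on the compact path $\Gamma$. From now on, implied constants may depend on $d$.

**Step 5: Creating a strict maximum at $y$.** Choose $\ell<\ell'<\ell''<\min\{b,2\ell\}$. Let $\omega(t)\in[0,1]$ be smooth, equal to $1$ for $|t|\le\ell'$ and to $0$ for $|t|\ge\ell''$. Put

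$$R=\sqrt{u^2+(t+b)^2},\qquad D=R-(t+b)\ge0,$$

and, for small $\varepsilon>0$,

$$v=v_2-\varepsilon\,\omega(t)\,q(D/\varepsilon),\qquad q(p)=\tfrac12(1-p)_+^2.\tag{12}$$

The correction in (12) is supported in a tube where $|t|\le\ell''$ and $u=O(\sqrt\varepsilon)$, and is extended by zero. For small $\varepsilon$ this tube lies in $r<2\ell$, where $v_2=v_1$. In the tube, $D$ is smooth and $\tilde\nabla D=O(\sqrt\varepsilon)$. The gradient of the correction therefore has size $O(\sqrt\varepsilon)$ and Lipschitz constant $O(1)$. By (9), $[v-v_2]_s\le\eta_0/3$ for small $\varepsilon$.

We check that $|\tilde\nabla v|\le1$ in the tube. With $\gamma=-\omega\,q'(D/\varepsilon)\in[0,1]$, we have $\tilde\nabla v=N-W$, where

$$N=(1-\gamma)e_t+\gamma\tilde\nabla R,\qquad W=(\mu+\varepsilon\omega'q)\,e_t+\mu'\,t\,\zeta/r.$$

Since $|\tilde\nabla R|=1$, we have $|N|\le1$. Also $N=e_t+O(\sqrt\varepsilon)$.

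Where $\omega'\ne0$, we have $\mu\ge\mu(\ell')>0$. So the coefficient $\mu+\varepsilon\omega'q$ is nonnegative for small $\varepsilon$. Where $\mu'\ne0$, we have $r>\ell$, so $t\zeta$ makes an angle $O(\sqrt\varepsilon)$ with $e_t$. It follows that $N\cdot W\ge|W|/2$. Since $|W|\le4\ell+O(\varepsilon)\le1$,

$$|\tilde\nabla v|^2\le1-|W|+|W|^2\le1.$$

Lemma 6, applied to $w=v-v_0-\vartheta$, now gives $[v-\vartheta]_s\le1$. Fix $\varepsilon$, taking it also smaller than $\min_\Gamma\psi_*$. For $\tau>0$ define the constraint

$$\psi=\Lambda-v+\vartheta-\varepsilon/2+\tau.\tag{13}$$

Then $[\psi]_s\le1$. Since $v\le v_2$, we have $\psi\ge\psi_*-\varepsilon/2>0$ on $\Gamma$.

Near $y$, equations (12) and (13) read $\psi=\tau+h-D+D^2/(2\varepsilon)$, and $D=u^2/(2\kappa_3d)+O(|\delta|^3)$. Thus $\psi(y)=\tau$, and $y$ is a critical point. By (11), the Hessian at $y$ in $(u,t)$ is

$$\begin{pmatrix}\alpha'sd-1/(\kappa_3d)&-\alpha'\\-\alpha'&-\alpha'sd\end{pmatrix},\qquad\alpha'=\frac{\alpha}{1+s^2d^2}.\tag{14}$$

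Its lower right entry is negative. Its determinant is $\alpha'(s/\kappa_3-\alpha)$, which is positive by (10). Hence $y$ is a strict local maximum.

Choose a small circle around $y$, with the origin outside it, on which $\psi-\tau<0$. The function $\psi-\tau$ does not depend on $\tau$, so we can fix $\tau>0$ small enough that $\psi<0$ on this circle. Take as seed a small safe ball about the origin. Then $y\notin\Omega$.

**Step 6: Certifying $y$.** By Lemma 1(b), both the seed and $a$ lie in $\bar\Psi^r$. Let $\phi$ agree with $\psi$ on $\bar\Psi^r$ and have $[\phi]_s\le1$. Then $\nabla\phi(0)=\nabla\psi(0)=\nabla\Lambda$, so

$$|\nabla(\Lambda-\phi)(z)|\le|z|^\alpha.$$

Near $z=1$ this says $|\tilde\nabla(\Lambda-\phi)|\le1$. The segment $u=0$ from $a$ to $y$ has length $\kappa_1d$ in the coordinate $\zeta$. On it $v=t-\varepsilon/2$, so $\Lambda-\psi$ increases by exactly $\kappa_1d$. Consequently

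$$(\Lambda-\phi)(y)-(\Lambda-\phi)(a)\le\kappa_1d=(\Lambda-\psi)(y)-(\Lambda-\psi)(a).\tag{15}$$

Since $\phi(a)=\psi(a)$, this gives $\phi(y)\ge\psi(y)=\tau>0$. By Lemma 1(a), $y\in\bar\Psi^r$. This is a robust leap, and the proof of Theorem 1 is complete. ■

The two bounds in (10) have separate roles. The lower one makes the arc long enough for $\psi(a)$ to exceed $\psi(y)$. The upper one keeps it short enough for $y$ to be a strict maximum. They meet exactly at $s=2$, in agreement with Lemma 3.

## VI. Conclusions and Future Work

We classified the Euclidean Hölder classes on $\mathbb R^n$ in which guaranteed safety confines exploration to the initial component. For one constraint in two or more dimensions, these are the orders $s\le1$ and the isolated order $s=2$. For several Lipschitz constraints, confinement in S-DOGS comes from its test (1) rather than from safety itself. The test (2) can leap, but only from a nonconvex component and only when $\bar L<2L$.

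The construction for $1<s<2$ is perturbative. Its new component is small, and we have not quantified its tolerance to errors or the number of evaluations it needs. The best factor in Theorem 2(b) also remains open. For $s=2$ and $n,m\ge2$, Section V-B and Lemma 5 place it between $2$ and $3$.
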